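# Community Recovery on Discretized Weighted Networks and the Exact Cost of Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted networks are often analyzed after their weights have been thresholded or replaced by a few labels. We ask how much of the community structure of a weighted stochastic block model can be lost in this way, even when the discretization is chosen optimally. We show that $L$ nonzero labels retain, in the worst case, a fraction $(1+o(1))\tanh(x)/x$ of the Renyi divergence $I\to0$, where $x=\log(1/I)/(2L)$. This fraction was previously known only up to constant factors. For $n$ nodes, $K$ communities, fixed $L$, and $nI\sim\alpha K\log n$, we prove that the best discretization of the worst network is as informative as a Gaussian block model with Kesten–Stigum ratio $8\alpha L/K$. This gives a sharp threshold for weak recovery after discretization. With at most eight communities, every network above the exact recovery threshold can be condensed into an unweighted graph that permits weak recovery. With fourteen or more, there is an explicit network whose communities can be recovered exactly, although no threshold graph, nearest-neighbor graph, or maximum spanning tree permits anything better than random guessing.

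## 1 Introduction

Most methods for community detection take an unweighted graph as input, while many networks come with edge weights. It is therefore common to keep only the edges above a threshold, or the heaviest few edges at each node, or to bin the weights. Such preprocessing discards information. Aicher et al. [3] give an example in which no threshold reveals all the blocks, and use it to motivate a weighted stochastic block model (SBM).

Xu, Jog, and Loh [20] showed that the optimal misclustering error on the homogeneous weighted SBM is governed by the Renyi divergence $I$ of order 1/2 between the within-community and between-community weight distributions. Their algorithm transforms and bins the weights, clusters the unweighted graph of one well-chosen label, and then refines the result. Under their regularity conditions, one label suffices for a consistent initialization, and a slowly growing number of bins loses a vanishing fraction of $I$.

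We ask what discretization can guarantee for arbitrary weight distributions. In particular, *can the communities of a weighted network be exactly recoverable, yet invisible in every unweighted graph obtained from it by thresholding?*

The closest earlier results concern quantization. Bhatt et al. [6] and Pensia, Jog, and Loh [15] proved that the worst-case fraction of $I$ retained by the best quantizer is of order $\min\{1,L/\log(1/I)\}$; see also [11]. The explicit guarantee in [15, Corollary 3.4] carries a factor of $1/1800$. Bounds up to constants cannot answer our question. Exact recovery begins at $I=K\log n/n$, and a loss of order $\log n$ leaves a divergence of order $1/n$. This is exactly the scale at which weak recovery begins, so the answer depends on the constant.

We determine this constant for every $L$ and every edge density. The extremal densities are essentially two shifted sine curves, for which all interior thresholds are asymptotically equally informative. We then identify the worst-case discretized network with a Gaussian block model, whose information-theoretic limits are known from Lelarge and Miolane [12]. The resulting threshold holds even if the weights are quantized sequentially and adaptively. We also find the best transformation for binning when the likelihood ratio is only known to be monotone.

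The answer to our question depends on the number of communities: it is negative for $K\le8$ and positive for $K\ge14$. For $9\le K\le13$, we reduce it to a finite-dimensional variational formula, which we have not evaluated rigorously. If "invisible" is taken to mean "below the Kesten–Stigum threshold," the answer is positive exactly when $K\ge9$.

Section 2 sets up the model, and Section 3 describes two discretization schemes. Sections 4 and 5 state our results on information loss and recovery thresholds. Section 6 presents the main components of the analysis, and Section 7 lists open questions. The appendices contain the proofs.

## 2 Model and problem formulation

### 2.1 Model definition

The number of communities $K\ge2$ is fixed. The distributions $P$ and $Q$ on $\mathbb R$ may depend on $n$.

**Definition 2.1.** (Weighted homogeneous SBM) The assignments $\sigma(1),\dots,\sigma(n)$ are independent and uniform on $\{1,\dots,K\}$. Given $\sigma$, the weights $A_{uv}$, $u<v$, are independent, with law $P$ if $\sigma(u)=\sigma(v)$ and law $Q$ otherwise.

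A weight of zero denotes a missing edge, and $P_0,Q_0$ are the masses at zero. Let $p,q$ be densities with respect to a common dominating measure. For $\pi\in(0,1)$, define
$$H=\int(\sqrt p-\sqrt q)^2,\qquad I=-2\log\Big(1-\frac H2\Big),\qquad J_\pi=\int\frac{(p-q)^2}{\pi p+(1-\pi)q}.$$
Thus $I\sim H$ when either tends to zero.

**Definition 2.2.** (Discretization) An *$L$-discretization* is a measurable map $T:\mathbb R\to\{0,1,\dots,L\}$, applied to every weight. We write $P_T,Q_T$ for the label distributions and set $I_L=\sup_TI(P_T,Q_T)$. A 1-discretization is called a *binarization*.

**Definition 2.3.** (Adaptive protocol) A *protocol* reads each pair of nodes once. At each step, it uses the earlier answers and an independent random seed to choose an unread pair $e$ and a measurable map $T$, and receives the answer $T(A_e)$. It is an *$L$-protocol* if all the maps are $L$-discretizations.

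**Definition 2.4.** (Gaussian SBM) Let $X_{uv}=\mathbf 1\{\sigma(u)=\sigma(v)\}-1/K$. The Gaussian SBM with ratio $\lambda$ has weights $Y_{uv}=\gamma X_{uv}+Z_{uv}$, where $\gamma=K\sqrt{\lambda/n}$ and the $Z_{uv}$ are independent standard normals.

The *Kesten–Stigum ratio* of a discretization is $\mathrm{KS}(T)=nJ_{1/K}(P_T,Q_T)/K^2$. For a graph with edge probabilities $a/n$ and $b/n$, this tends to the familiar $(a-b)^2/(K(a+(K-1)b))$.

### 2.2 Community estimation

The misclustering error $l(\widehat\sigma,\sigma)$ is the fraction of misclassified nodes, minimized over permutations of the community names.

#### 2.2.1 Exact recovery

Exact recovery is possible if some estimator satisfies $n\,\mathbb E\,l(\widehat\sigma,\sigma)\to0$. Avrachenkov, Dreveton, and Leskelä [4, Theorem 3.2] proved, for arbitrary $P$ and $Q$, that
$$\text{exact recovery is possible if }\liminf\frac{nI}{K\log n}>1,\text{ and impossible if }\limsup\frac{nI}{K\log n}<1.\tag{2.1}$$

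#### 2.2.2 Weak recovery

Weak recovery from an observation $O$ is *possible* if some estimator satisfies $\limsup\mathbb E\,l<1-1/K$. It is *impossible* if every estimator satisfies $\mathbb E\,l\to1-1/K$, the error of random guessing. We measure the information in $O$ by the explained variance of the co-membership indicators:
$$m(O)=\binom n2^{-1}\sum_{u<v}\mathbb E\big[\mathbb E[X_{uv}\mid O]^2\big].$$
For the Gaussian SBM, we denote this quantity by $m_n(\lambda)$.

## 3 Discretization algorithms

### 3.1 Logarithmic rounding

Let $f=\frac12\log(p/q)\in[-\infty,\infty]$. Our first scheme rounds $f$ to a geometric grid. Geometric grids also appear in [6, 15]. To obtain the sharp constant, we lay one shifted grid across both signs of $f$ and apply the standard device of averaging over the shift.

**Algorithm 3.1** (Logarithmic rounding)

**Input:** A network $A$, the function $f$, an integer $L$, a range $0<c_{\min}<c_{\max}$, and a shift $\xi\in[0,1)$.
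**Output:** A labeled network.

1. Set $\Lambda=\log(c_{\max}/c_{\min})$ and $c_0=0$.
2. For $j=1,\dots,L$, let $t_j=2\Lambda(j-1+\xi)/L$. Set $c_j=c_{\min}e^{t_j}$ if $t_j<\Lambda$, and $c_j=-c_{\min}e^{t_j-\Lambda}$ otherwise.
3. Label each pair $(u,v)$ with the index of the center $c_j$ nearest to $f(A_{uv})$. The values $\pm\infty$ go to the extreme centers.

### 3.2 Logit binning

Our second scheme does not use $f$. Suppose the pooled distribution $(P+Q)/2$ is continuous, and apply its CDF to the weights so that it becomes uniform on $[0,1]$. Write $\operatorname{logit}t=\log\frac t{1-t}$.

**Algorithm 3.2** (Logit binning)

**Input:** A signal level $h$ and integers $M,L$ with $2M^2\le L$ and $Mh<1/2$.
**Output:** A partition of $[0,1]$ with $L$ cut points.

1. Place cuts at $jh/M$ and $1-jh/M$, for $j=1,\dots,M^2$.
2. Use the remaining cuts to divide $[Mh,1-Mh]$ into intervals of equal logit length.

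## 4 Analysis of information loss

### 4.1 The worst-case rate

Let $r(I_0,\rho,L)$ be the infimum of $I_L/I$ over all pairs $(P,Q)$ with $I=I_0$ and edge probabilities $1-P_0,1-Q_0\le\rho$. The choice $\rho=1$ imposes no restriction.

**Theorem 4.1.** *As $I_0/\rho\to0$, uniformly in $\rho\in(0,1]$ and $L\ge1$,*
$$r(I_0,\rho,L)=(1+o(1))\frac{\tanh x}{x},\qquad x=\frac{\log(\rho/I_0)}{2L}.$$
*The guarantee is attained by Algorithm 3.1.*

The proof is in Appendix B.1. In particular, the best binarization of the worst dense network retains a fraction $(2+o(1))/\log(1/I)$ of the divergence.

### 4.2 The extremal example

**Example 4.1.** (Sine pair) Let $0<\eta<1/2$ and $0<\delta<\sqrt\eta$. On $[0,1]$, define $p=1+\delta g$ and $q=1-\delta g$, where
$$g(t)=\frac{2t-1}{2\sqrt{t(1-t)}}\quad\text{for }\eta\le t\le1-\eta,$$
and $g$ equals $-\sqrt{(1-\eta)/\eta}$ on $[0,\eta)$ and $\sqrt{(1-\eta)/\eta}$ on $(1-\eta,1]$. The likelihood ratio is nondecreasing, so heavier edges are more likely to lie within a community.

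In the coordinate $t=\sin^2(y/2)$, the densities are proportional to $\sin(y\mp\arctan\delta)$ away from the two end pieces. Location families whose densities vanish linearly are a classical source of logarithmic factors [19]. As $\eta\to0$, the pair violates the moment condition that [20] imposes on the normalized difference $p-q$, so our results do not conflict with theirs.

The *sine network with exponent $\alpha$* is the weighted SBM with this pair and
$$\delta^2=\frac{2\alpha K}{n},\qquad\eta=\frac{(\log n)^3}{n}.$$
By Proposition 6.2 below, it satisfies $nI\sim\alpha K\log n$.

### 4.3 Choosing the transformation

The bins of [20] are chosen without knowing $p$ and $q$. To measure the cost of this, consider pairs on $[0,1]$ with uniform pooled distribution, nondecreasing likelihood ratio, and $I=I_0$. Let $r_{\mathrm{bin}}(I_0,L)$ be the supremum, over partitions $T$ of $[0,1]$ by $L$ cut points, of the infimum of $I(P_T,Q_T)/I$ over these pairs. Here the partition is chosen before the pair.

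**Theorem 4.2.** *If $I_0\to0$ and $\log(1/I_0)/(2L)\to x\in[0,\infty)$, then*
$$r_{\mathrm{bin}}(I_0,L)\to1-\tanh x.$$
*The guarantee is attained by Algorithm 3.2.*

The proof is in Appendix B.2. The minimax transformation is thus the logit of the pooled CDF. For small $x$, the loss is about $x$, compared with $x^2/3$ when the densities are known.

## 5 Recovery thresholds

### 5.1 Exact recovery

Theorem 4.1 and statement (2.1) immediately give the following result.

**Corollary 5.1.** *Consider weighted SBMs with $nI\sim\alpha K\log n$ and edge probabilities at most $n^{\beta-1}$, where $0<\beta\le1$. Suppose $\beta\log n/(2L)\to x\in[0,\infty]$. If $\alpha>x/\tanh x$, every such model has $L$-discretizations that permit exact recovery. If $\alpha<x/\tanh x$, some such model has none.*

Hence $L/\log n\to\infty$ is necessary and sufficient to preserve the exact recovery threshold for all weight distributions.

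### 5.2 A bounded number of labels

**Theorem 5.1.** *Fix $L\ge1$ and $\alpha>0$, and let $\lambda^*=8\alpha L/K$.*

*(a) If $\liminf nI/(K\log n)\ge\alpha$, there are $L$-discretizations $T$, defined by thresholds on the likelihood ratio, with $\liminf\mathrm{KS}(T)\ge\lambda^*$. For each $\lambda<\lambda^*$, they satisfy $m(T(A))\ge m_n(\lambda)$ for all large $n$.*

*(b) On the sine network with exponent $\alpha$, the supremum of $\mathrm{KS}(T)$ over $L$-discretizations tends to $\lambda^*$. For each $\lambda>\lambda^*$ and all large $n$, the transcript $O$ of every $L$-protocol satisfies $m(O)\le m_n(\lambda)$.*

For example, when $K=2$, it is known [8] that $4m_n(\lambda)\to s^2$, where $s$ is the largest solution of $s=\mathbb E\tanh(\lambda s+\sqrt{\lambda s}\,Z)$ and $Z$ is standard normal. At the exact recovery threshold, the best unweighted graph therefore has Kesten–Stigum ratio at least $4-o(1)$. In the worst case, it explains about 84% of the variance of $X_{uv}$.

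To state the weak recovery threshold, let $\mathbf x$ be uniform on the vectors $e_a-\frac1K\mathbf 1\in\mathbb R^K$, and let $\mathbf z$ be an independent standard normal vector. For a positive semidefinite matrix $M$, let $\Psi(M)$ be the Kullback–Leibler divergence of the law of $M^{1/2}\mathbf x+\mathbf z$ from the law of $\mathbf z$. Define
$$\alpha_K=\inf_{M\succeq0,\ \Psi(M)>0}\frac{\|M\|_F^2}{32K\,\Psi(M)}.\tag{5.1}$$

**Theorem 5.2.** *Fix $L\ge1$.*

*(a) If $\liminf nI/(K\log n)>\alpha_K/L$, weak recovery is possible from some sequence of $L$-discretizations.*

*(b) On the sine network with exponent $\alpha<\alpha_K/L$, weak recovery is impossible from every sequence of $L$-protocols.*

*(c) On the sine network with exponent $\alpha<\alpha_K$, weak recovery is impossible from the maximum spanning tree. For every sequence $1\le k_n\le n-1$, it is also impossible from the nearest-neighbor graph that records the set of $k_n$ heaviest edges at each node.*

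Both theorems are proved in Appendix C.

### 5.3 Communities hidden from every threshold

It remains to compare $\alpha_K$ with 1. Define
$$g_K(t)=\frac{1+(K-1)t}{K-1}\log\big(1+(K-1)t\big)+(1-t)\log(1-t).$$

**Proposition 5.1.** *For every $K\ge2$,*
$$\inf_{0<t\le1}\frac{(1+t^2)g_K(t)}{4t^2}\le\alpha_K\le\frac K8.$$
*In particular, $\alpha_2=1/4$, $\alpha_K>1$ for all $K\ge14$, and $\alpha_K\to\infty$.*

The proof is in Appendix D. Taking $L=1$ in Theorems 5.1 and 5.2 now answers the question of the introduction.

**Corollary 5.2.** *Consider weighted SBMs with $\liminf nI/(K\log n)>1$, so that exact recovery from the weights is possible.*

*(a) If $K\le8$, every such model has binarizations that lie above the Kesten–Stigum threshold and permit weak recovery.*

*(b) If $K\ge9$, all binarizations of the sine network with $1<\alpha<K/8$ lie below the Kesten–Stigum threshold for large $n$.*

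*(c) If $K\ge14$, the sine network with $1<\alpha<\alpha_K$ does not permit weak recovery from any binarization, from any nearest-neighbor graph, or from its maximum spanning tree.*

Each graph is considered on its own, since the threshold graphs together determine the weights. Because $\alpha_K\to\infty$, no fixed number of labels avoids this phenomenon for all $K$.

## 6 Proof sketch

The analysis has three components: a guarantee for rounding, an exact computation for the sine pair, and a comparison with the Gaussian SBM. The propositions below are proved in Appendix A.

### 6.1 Analysis of rounding

A real function $c$ with finitely many values may be viewed as a discretization. Define
$$\Gamma(c)=\int\big[(1-e^{-c})p+(1-e^{c})q\big].$$
Let $\nu$ be the measure with density $(\sqrt p-\sqrt q)^2$, which has total mass $H$.

**Proposition 6.1.** *(a) We have $H(P_c,Q_c)\ge\Gamma(c)$. If also $c\,(p-q)\ge0$ and $|c|\le2B$, then for all $\pi$,*
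$$J_\pi(P_c,Q_c)\ge\frac{4\Gamma(c)}{s^2+4sB},\qquad s=\frac{\sinh2B}{2B}.$$

*(b) Let $0<a<B$ and $0<\epsilon<1$. Run Algorithm 3.1 with $c_{\min}=\epsilon a$ and $c_{\max}=2B$, and put $z=\Lambda/L$. For some shift, the rounded value $c$ of $f$ satisfies both conditions in (a), and*
$$\Gamma(c)\ge(1-\epsilon)\frac{\tanh z}{z}\Big[\nu(a\le|f|\le B)+(1-e^{-\epsilon B})\,\nu(|f|>B)\Big].$$

### 6.2 Discretization of the sine pair

Let $\mu=(P+Q)/2$, $\theta=(p-q)/(p+q)$, and $V=\int\theta^2d\mu$. Applying a map $T$ replaces $\theta$ by $\theta_T=\mathbb E_\mu[\theta\mid T]$. Write $V_T=\int\theta_T^2\,d\mu$. We have
$$H=\int\varphi(\theta)\,d\mu,\qquad J_\pi=\int\frac{4\theta^2\,d\mu}{1+(2\pi-1)\theta},$$
where $\varphi(\theta)=2-2\sqrt{1-\theta^2}$ lies between $\theta^2$ and $\theta^2+\theta^4$. Hence, if $|\theta|\le b<1$, then for every $T$ and $\pi$,
$$V_T\le H(P_T,Q_T)\le(1+b^2)V_T,\qquad J_\pi(P_T,Q_T)\le\frac{4V_T}{1-b}.\tag{6.1}$$
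For the sine pair, $\mu$ is uniform, $\theta=\delta g$, and we may take $b=\delta/\sqrt\eta$.

**Proposition 6.2.** *Let $N=\frac12\log\frac{1-\eta}\eta$. The sine pair has $V=\delta^2(1+N)$. If $T$ is the partition with cut points $\eta\le t_1<\dots<t_k\le1-\eta$, where $k\ge1$, then*
$$V_T=\delta^2\Big(1+\sum_{j=1}^{k-1}\tanh\frac{\operatorname{logit}t_{j+1}-\operatorname{logit}t_j}{4}\Big).\tag{6.2}$$
*Every $L$-discretization satisfies $V_T\le\delta^2\min\{L,\ 1+L\tanh(N/L)\}$.*

### 6.3 Comparison with the Gaussian model

The next proposition is an adaptive form of the edge-by-edge comparison used in information percolation [1, 17]. Its hypothesis is the less-noisy order between channels [13].

**Proposition 6.3.** *Let $J_\pi^\lambda$ be the value of $J_\pi$ for the Gaussian SBM with fixed ratio $\lambda$. Then $nJ^\lambda_\pi\to K^2\lambda$ uniformly in $\pi$. If every map used by a protocol satisfies $J_\pi(P_T,Q_T)\le J_\pi^\lambda$ for all $\pi$, its transcript satisfies $m(O)\le m_n(\lambda)$. The same holds with both inequalities reversed.*

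We also need a standard link between $m$ and the misclustering error.

**Proposition 6.4.** *Weak recovery from $O$ is impossible if $m(O)\to0$, and possible if $\liminf m(O)>0$.*

## 7 Conclusion

We have determined the worst-case cost of discretizing a weighted SBM, both for the Renyi divergence and for the exact and weak recovery thresholds. Several questions remain:

1. We have not determined the sign of $\alpha_K-1$ for $9\le K\le13$. The static transition temperature of about 1.13 reported for the ten-state mean-field Potts glass [7] suggests that $\alpha_{10}\approx10/(8\cdot1.13^2)\approx0.98$. We conjecture that $\alpha_K>1$ exactly when $K\ge11$.
2. In a heterogeneous SBM, one discretization must serve several pairs of distributions. The sharp analogue of Theorem 4.1 is then a vector quantization problem.
3. Our protocols quantize one weight at a time. It would be interesting to find the thresholds when each node may compress all of its weights jointly.

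## A Proofs of propositions in Section 6

### A.1 Proof of Proposition 6.1

**Part (a).** We use the identity
$$(1-e^{-c})p+(1-e^c)q=(\sqrt p-\sqrt q)^2-(e^{-c/2}\sqrt p-e^{c/2}\sqrt q)^2.\tag{A.1}$$
Applying it to the two probabilities of each label and summing gives $\Gamma(c)\le H(P_c,Q_c)$.

For the second claim, assume $\Gamma=\Gamma(c)>0$. Put $D=\int c\,(p-q)$ and $S=\int c^2d\mu$. Since $c\,(p-q)\ge0$,
$$\Gamma=\int\big[(p-q)\sinh c-(p+q)(\cosh c-1)\big]\le sD-S.$$
Hence $1/D\le s/\Gamma$ and $S/D^2\le s^2/(4\Gamma)$. Also,
$$\int c^2(\pi p+(1-\pi)q)=S+(\pi-\tfrac12)\int c^2(p-q)\le S+BD.$$
The Cauchy–Schwarz inequality over the labels gives $D^2\le J_\pi(P_c,Q_c)(S+BD)$. Therefore $1/J_\pi\le S/D^2+B/D\le(s^2+4sB)/(4\Gamma)$.

**Part (b).** Zero is a center, so rounding never reverses the sign of $f$. All centers have modulus at most $2B$, so both conditions in (a) hold.

The last square in (A.1) equals $4\sqrt{pq}\sinh^2\frac{f-c}2$. The nearest center therefore maximizes the integrand of $\Gamma$, as does the appropriate extreme center when $f=\pm\infty$. It suffices to prove the bound for some other assignment of weights to centers.

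The integrand vanishes where $c=0$. Where $c$ and $f$ have the same sign, it equals $(1-R)(\sqrt p-\sqrt q)^2$, where
$$R=\frac{\sinh^2((f-c)/2)}{\sinh^2(f/2)},$$
and $R=e^{-|c|}$ if $f$ is infinite. We have
$$R\le(1-c/f)^2\quad\text{if }0\le c/f\le2,\qquad R\le e^{-|c|}\quad\text{if }|c|\le|f|.\tag{A.2}$$
The first bound follows from convexity of $\sinh$ on $[0,\infty)$. The second follows from $\sinh(u-v)\le e^{-v}\sinh u$ for $0\le v\le u$.

Let $\tau=(1-\epsilon)\tanh z$, and let $\bar f$ be $f$ clipped to $[-B,B]$. If $|f|\ge a$ and some center satisfies $c_j/\bar f\in[1-\tau,1+\tau)$, assign that center. Otherwise assign 0.

Fix a weight with $|f|\ge a$, and let $\xi$ be uniform. Since $1-\tau\ge\epsilon$, the moduli of the admissible values lie in $[c_{\min},c_{\max})$. They correspond to an interval of values of $t_j$ of length $\log\frac{1+\tau}{1-\tau}<2z$. The $t_j$ form a uniformly shifted grid of spacing $2z$, so at most one center is admissible. The ratio $y=c/\bar f$ therefore has density $1/(2zy)$ on $[1-\tau,1+\tau)$, with the remaining mass at zero. Thus
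$$\mathbb E_\xi[y(2-y)]=\frac1{2z}\int_{1-\tau}^{1+\tau}(2-y)\,dy=\frac\tau z.$$

If $|f|\le B$, then (A.2) gives $1-R\ge y(2-y)$. If $|f|>B$ and $y>0$, there are two cases:

- If $|c|\le|f|$, then $1-R\ge1-e^{-\epsilon B}$.
- If $|c|>|f|$, then $1<c/f<y$, so $1-R\ge y(2-y)$.

In both cases, $1-R\ge(1-e^{-\epsilon B})\,y(2-y)$. Integrating against $\nu$ proves the bound on average over $\xi$, and hence for some $\xi$. □

### A.2 Proof of Proposition 6.2

On $[\eta,1-\eta]$ we have $g^2=\frac1{4t(1-t)}-1$, which integrates to $N-(1-2\eta)$. The end pieces contribute $2(1-\eta)$. Hence $V=\delta^2(1+N)$.

For $t\in\{0,1\}\cup[\eta,1-\eta]$, we have $\int_0^tg=-\sqrt{t(1-t)}$. Take two such points $s<t$, and put $u=\sqrt{t(1-s)}$ and $v=\sqrt{s(1-t)}$. Then $t-s=u^2-v^2$, and expanding both sides shows that
$$\big(\sqrt{t(1-t)}-\sqrt{s(1-s)}\big)^2=(u-v)^2-(t-s)^2.$$
Therefore
$$\frac1{t-s}\Big(\int_s^tg\Big)^2=\frac{u-v}{u+v}-(t-s)=\tanh\frac{\operatorname{logit}t-\operatorname{logit}s}4-(t-s).$$
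Sum this over the cells. Their lengths add to 1, and the hyperbolic tangent equals 1 on each of the two outer cells. This gives (6.2).

Now let $T$ be any $L$-discretization. We use the usual reduction to likelihood-ratio quantizers [18]. Let $T'$ round $\theta$ to the nearest value taken by $\theta_T$, breaking ties downward. Then
$$V-V_T=\int(\theta-\theta_T)^2d\mu\ge\int(\theta-T')^2d\mu\ge V-V_{T'}.$$
The function $\theta$ is monotone and is constant on each end piece. Hence $T'$ is either constant or a partition with at most $L$ cuts, all in $[\eta,1-\eta]$. In (6.2), there are then at most $L-1$ hyperbolic tangents, and their arguments sum to at most $N$. Their sum is at most $L-1$, and by concavity it is also at most $L\tanh(N/L)$. □

### A.3 Proof of Proposition 6.3

For two unit-variance normal laws whose means differ by $\gamma$,
$$\frac{\gamma^2}{1+\gamma^2/4}\le J_\pi\le e^{\gamma^2}-1.$$
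The lower bound follows from Cauchy–Schwarz, because the mixture has variance at most $1+\gamma^2/4$. The upper bound follows from $1/(\pi p+(1-\pi)q)\le\pi/p+(1-\pi)/q$. This proves the first claim.

Let $O_k$ consist of the seed, the first $k$ answers, and the Gaussian weights on all pairs still unread. Here $Y$ is independent of $A$ given $\sigma$. Then $m(O_0)=m_n(\lambda)$, and the last $O_k$ is the transcript.

The observations $O_{k-1}$ and $O_k$ have a common part $W$, which determines the $k$th pair $e$ and the $k$th map $T$. They add $Y_e$ and $T(A_e)$ to $W$, respectively. Since $e$ is unread, the law of either addition given $(W,\sigma)$ is its original within-community or between-community law.

Denote the addition by $o$ and its two densities by $p',q'$. Let $\pi=\mathbb P(X_e>0\mid W)$. For any pair $(u,v)$, Bayes' rule gives
$$\mathbb E[X_{uv}\mid W,o]-\mathbb E[X_{uv}\mid W]=\operatorname{Cov}(X_{uv},X_e\mid W)\,\frac{p'(o)-q'(o)}{\pi p'(o)+(1-\pi)q'(o)}.$$
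Consequently,
$$\mathbb E\big[\mathbb E[X_{uv}\mid W,o]^2\,\big|\,W\big]=\mathbb E[X_{uv}\mid W]^2+\operatorname{Cov}(X_{uv},X_e\mid W)^2J_\pi(p',q'),$$
where the last term is zero if $\pi\in\{0,1\}$. Only $J_\pi$ depends on which observation was added. Thus $m(O_k)$ is monotone in $k$ in the asserted direction. □

### A.4 Proof of Proposition 6.4

Let $C_{ab}$ be the fraction of nodes with $\widehat\sigma(u)=a$ and $\sigma(u)=b$, and let $r_a=\sum_bC_{ab}$. Then $1-l=\max_{\tau\in S_K}\sum_aC_{a\tau(a)}$, and
$$\sum_{a,b}\Big(C_{ab}-\frac{r_a}K\Big)^2=\frac1{n^2}\sum_{u,v}\mathbf 1\{\widehat\sigma(u)=\widehat\sigma(v)\}X_{uv}.\tag{A.3}$$
For any estimator, the right side has expectation at most $\sqrt{m(O)}+1/n$. If this tends to zero, then $1-l\to1/K$ in probability.

Conversely, let $\widehat\sigma$ be a sample from the posterior. Then (A.3) gives
$$\mathbb E\|C\|_F^2-K^{-2}=\mathbb E\sum_{a,b}(C_{ab}-K^{-2})^2\ge(1-1/n)\,m(O).\tag{A.4}$$
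Both assignments are marginally uniform, so the distance from $KC$ to the doubly stochastic matrices tends to zero in probability. By Birkhoff's theorem, $1-l\ge\langle C,S\rangle$ for every doubly stochastic $S$. Hence
$$1-\mathbb E\,l\ge K\,\mathbb E\|C\|_F^2-o(1)\ge\frac1K+Km(O)-o(1).\qquad\square$$

## B Proofs of Theorems 4.1 and 4.2

Since $I_0\to0$, we may replace each Renyi divergence by the corresponding $H$.

### B.1 Proof of Theorem 4.1

Put $h=H/\rho$, so that $h\to0$ and $Lx\sim\frac12\log(1/h)$.

**Lower bound.** Take $\epsilon=1/\log(1/h)$, $a=\sqrt{\epsilon h}$, and $B=\epsilon^{-2}$. Then $z=(1+o(1))x$ uniformly in $L$, so $\tanh(z)/z=(1+o(1))\tanh(x)/x$. By Proposition 6.1, it suffices to show that $\nu(|f|<a)=o(H)$.

On $\{|f|<a\}$, the density of $\nu$ is $4\sqrt{pq}\sinh^2(f/2)\le2a^2\sqrt{pq}$. Nonzero weights therefore contribute at most $2a^2\rho=2\epsilon H$. The weight zero contributes at most $2a^2=2\epsilon H/\rho$, which is at most $2\sqrt\epsilon H$ when $\rho\ge\sqrt\epsilon$.

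When $\rho<\sqrt\epsilon\le1/2$, the Cauchy–Schwarz inequality on the nonzero weights gives $(P_0-Q_0)^2\le4\rho H$. Hence
$$\nu(\{0\})=\frac{(P_0-Q_0)^2}{(\sqrt{P_0}+\sqrt{Q_0})^2}\le2\rho H\le2\sqrt\epsilon H.$$

**Upper bound.** Take the sine pair with $\eta=h$. By continuity and (6.1), some $\delta$ with $\delta^2\le h/(1+N)$ makes its squared Hellinger distance equal to $h$. Then $b^2\le1/(1+N)\to0$.

Mix each distribution with a point mass at zero of weight $1-\rho$. The squared Hellinger distance becomes $\rho h=H$. By joint convexity, its value after any discretization is at most $\rho$ times the value without mixing. Proposition 6.2 and (6.1) thus give
$$\frac{I_L}I\le(1+o(1))\frac{\min\{L,\,1+L\tanh(N/L)\}}{N}.$$
If $L\le\sqrt N$, then $\tanh(N/L)\to1$. If $L>\sqrt N$, then $L\tanh(N/L)\ge\sqrt N\tanh\sqrt N\to\infty$. In either case, the minimum is $(1+o(1))L\tanh(N/L)$. Since $N\sim Lx$, the result follows. □

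### B.2 Proof of Theorem 4.2

Let $h$ be the value of $H$ corresponding to $I_0$, and let $M=\lfloor(\log\frac1h)^{1/3}\rfloor$. Then $M^2=o(L)$, and the middle zone $[Mh,1-Mh]$ has logit length $(2+o(1))\log\frac1h$.

**Step 1: The loss in one cell.** The function $\theta$ is nondecreasing with mean zero. Hoeffding's covariance identity gives
$$V=\iint(a\wedge a')(1-a\vee a')\,d\theta(a)\,d\theta(a').$$
Likewise, for a cell $(s,t)$,
$$\int_s^t(\theta-\theta_T)^2=\iint_{(s,t)^2}\frac{(a\wedge a'-s)(t-a\vee a')}{t-s}\,d\theta(a)\,d\theta(a').$$
For $a\le a'$, the ratio of the second kernel to the first increases with $a$. It is therefore largest on the diagonal. Writing $o_a=a/(1-a)$, the diagonal ratio is
$$\frac{(a-s)(t-a)}{(t-s)a(1-a)}=\frac{o_s+o_t-o_a-o_so_t/o_a}{o_t-o_s}\le\tanh\frac{\operatorname{logit}t-\operatorname{logit}s}4,\tag{B.1}$$
with equality when $o_a=\sqrt{o_so_t}$.

**Step 2: The guarantee.** Use Algorithm 3.2. Its middle cells have logit length $4x+o(1)$. Since $d\theta\ge0$, Step 1 bounds their total contribution to $V-V_T$ by $(\tanh x+o(1))V$.

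Monotonicity and $V\le h$ imply that $\theta^2\le1/M$ on the middle zone. There, $\varphi(\theta)-\varphi(\theta_T)\le(1+1/M)\theta^2-\theta_T^2$. The middle cells therefore lose at most $(\tanh x+o(1))h$ of the squared Hellinger distance.

Each remaining cell has width $h/M$. It loses at most $h/M$ times the oscillation of $\varphi$ over the interval spanned by $\theta$ on that cell. These intervals have disjoint interiors, and $\varphi$ has total variation 4 on $[-1,1]$. The remaining loss is thus at most $4h/M=o(h)$.

**Step 3: Optimality.** Any $L$ cuts leave an uncut interval $(s,t)$ in the middle zone with logit length at least $4x-o(1)$. Adding cuts at $s$ and $t$ can only help. Let $a$ be the logit midpoint of this interval, and take $\theta=\zeta(\mathbf 1_{(a,1]}-(1-a))$, with $\zeta>0$ chosen so that $H=h$.

Such a choice exists with $\zeta^2\le h/(a(1-a))\le2/M$, so $\sup|\theta|\to0$. Equality in (B.1) gives $V_T/V\le1-\tanh x+o(1)$. The result follows from (6.1). □

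## C Proofs of Theorems 5.1 and 5.2

### C.1 Proof of Theorem 5.1

**Part (a).** We have $nH\ge(\alpha K-o(1))\log n$. Take $B=\epsilon=(\log n)^{-1/4}$ and $a=n^{-1/2}$. Then $\Lambda\sim\frac12\log n$ and $\nu(|f|<a)\le2/n=o(H)$.

If $\nu(|f|>B)\le BH$, Proposition 6.1(b) gives a rounding $c$ with
$$n\Gamma(c)\ge(1-o(1))\frac{2L}{\log n}\,nH\ge2\alpha KL-o(1).$$

Otherwise, one of the sets $\{f>B\}$ and $\{f<-B\}$ has $\nu$-measure at least $BH/2$. Let $c$ equal $B$ or $-B$, respectively, on that set, and zero elsewhere. By (A.2),
$$n\Gamma(c)\ge(1-e^{-B})\,\frac{BnH}2\to\infty.$$

In both cases, Proposition 6.1(a) and $B\to0$ give
$$n\inf_\pi J_\pi(P_c,Q_c)\ge8\alpha KL-o(1)=K^2\lambda^*-o(1).$$
The claims follow by taking $\pi=1/K$ and by applying Proposition 6.3.

**Part (b).** On the sine network, $b=O((\log n)^{-3/2})$. By (6.1) and Proposition 6.2, uniformly over $\pi$ and over $L$-discretizations,
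$$nJ_\pi(P_T,Q_T)\le\frac{4Ln\delta^2}{1-b}=K^2\lambda^*+o(1).$$
Proposition 6.3 and part (a) complete the proof. □

### C.2 The Gaussian threshold

The following lemma is a routine consequence of [12]. See [14] for the corresponding relation between mutual information and weak recovery in sparse graphs.

**Lemma C.1.** *Let $\lambda_K=8\alpha_K/K$. Then $m_n(\lambda)\to0$ for $\lambda<\lambda_K$, and $\liminf m_n(\lambda)>0$ for $\lambda>\lambda_K$.*

*Proof.* We have $X_{uv}=\langle\mathbf x_u,\mathbf x_v\rangle$, where the $\mathbf x_u$ are independent copies of $\mathbf x$. The finite-rank formula of Lelarge and Miolane [12, Section 2.8] applies to any prior with finite second moment. It states that the mutual information between $\sigma$ and $Y$, divided by $n$, converges to $\lambda(K-1)/4-F(\lambda)$, where
$$F(\lambda)=\sup_{M\succeq0}\Big\{\Psi(M)-\frac{\|M\|_F^2}{4K^2\lambda}\Big\}.$$
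By (5.1), $F(\lambda)=0$ exactly when $\lambda\le\lambda_K$.

By the I-MMSE identity [9], the derivative of the mutual information with respect to $\gamma^2$ is $\frac12\binom n2\big(\frac{K-1}{K^2}-m_n\big)$. Hence
$$\frac{K^2}4\int_0^\lambda m_n(s)\,ds\to F(\lambda).$$
The lemma follows because $m_n$ is nonnegative and nondecreasing. □

### C.3 Proof of Theorem 5.2

Parts (a) and (b) follow from Theorem 5.1, Lemma C.1, and Proposition 6.4, by choosing $\lambda$ strictly between $\lambda^*$ and $\lambda_K$.

For part (c), we show that each graph is determined, with high probability, by a map that is barely more informative than one threshold. Write $k=k_n$ and $\epsilon=(\log n)^{-1/2}$. Let $t$ be $1-k/n$ clipped to $[\eta,1-\eta]$, and define $t_\pm$ by $\operatorname{logit}t_\pm=\operatorname{logit}t\pm\epsilon$. Replace $t_+$ by 1 if it exceeds $1-\eta$, and replace $t_-$ by 0 if it is below $\eta$. Let $T$ clip each weight to $[t_-,t_+]$.

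Since $\theta$ is constant on the end pieces, $V_T$ is a limit of values (6.2) for partitions with cuts in $[t_-,t_+]\cap[\eta,1-\eta]$. This interval has logit length at most $2\epsilon$. Thus $V_T\le\delta^2(1+\epsilon/2)$, and (6.1) gives $nJ_\pi(P_T,Q_T)\le8\alpha K+o(1)$ uniformly in $\pi$. As before, weak recovery from $T(A)$ is impossible when $\alpha<\alpha_K$.

We claim that, with probability $1-o(1)$, the $k$th largest weight at every node lies in $(t_-,t_+)$. Suppose $t\ge1/2$; the other case follows by counting small weights instead. Then
$$1-t_-\ge(1+\epsilon/4)(1-t),\qquad1-t_+\le(1-\epsilon/4)(1-t).$$
Also $k\le n(1-t)$, with equality unless $t_+=1$. Given $\sigma$, the weights at a node are independent, and their densities are $1+o(\epsilon)$ uniformly. By Chernoff's bound, at least $k$ of them exceed $t_-$ and fewer than $k$ exceed $t_+$, except with probability
$$\exp(-\Omega(\epsilon^2n\eta))=\exp(-\Omega(\log^2n)).$$
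A union bound proves the claim. On this event, $T(A)$ determines the nearest-neighbor graph. Any estimator based on that graph therefore agrees, with probability $1-o(1)$, with an estimator based on $T(A)$.

For the spanning tree, let $T$ clip to $[1-\eta,1]$, so that $V_T=\delta^2$. The edges with weight above $1-\eta$ stochastically dominate an Erdős–Rényi graph with edge probability $(1-b)\eta$. They thus form a connected graph with probability $1-o(1)$. On this event, the maximum spanning tree uses only these edges and is determined by $T(A)$. □

## D Proof of Proposition 5.1

### D.1 Upper bound

Let $M=s\Pi$, where $\Pi$ is the projection orthogonal to $\mathbf 1$. Then $\|M\|_F^2=(K-1)s^2$. Among centered laws with a given covariance, the Gaussian has the smallest divergence from the standard normal. Hence
$$\Psi(M)\ge\frac{K-1}2\Big(\frac sK-\log\Big(1+\frac sK\Big)\Big).$$
Letting $s\to0$ in (5.1) gives $\alpha_K\le K/8$.

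### D.2 Lower bound

We use a second moment argument with conditioning on the noise, as in [5, 16], together with a row-by-row entropy bound, as in [2]. Let
$$\kappa=\inf_{0<t\le1}\frac{2(1+t^2)g_K(t)}{t^2},$$
and suppose $K\lambda<\kappa$. By Lemma C.1, it suffices to prove that $m_n(\lambda)\to0$.

Let $\sigma'$ be a posterior sample in the Gaussian SBM, and let $C$ be the matrix of joint frequencies of $(\sigma,\sigma')$. By (A.4), it suffices to show that every entry of $C$ tends to $K^{-2}$ in probability.

**Step 1: Conditioning.** Define vectors indexed by the pairs $u<v$:
$$E_a(u,v)=\big(\mathbf 1\{\sigma(u)=a\}-\tfrac1K\big)\big(\mathbf 1\{\sigma(v)=a\}-\tfrac1K\big).$$
Then $X=\sum_aE_a$. Define $E'_a$ and $X'$ from $\sigma'$ in the same way.

Call $\sigma$ *typical* if its community proportions are within $n^{-1/4}$ of $1/K$ and $|\langle E_a,Y-\gamma X\rangle|\le n^{5/4}$ for all $a$. This holds with probability $1-o(1)$. Since $(\sigma',Y)$ has the same law as $(\sigma,Y)$, the event $\mathcal G$ that both are typical also has probability $1-o(1)$.

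Let $\mathcal L_\sigma=\exp(\gamma\langle X,Y\rangle-\gamma^2\|X\|^2/2)$, and let $\bar{\mathcal L}$ be its average over $\sigma$. Write $\mathbb E_0$ for the law under which $\sigma,\sigma',Y$ are independent, the assignments are uniform, and $Y$ is standard normal. The true joint law has density $\mathcal L_\sigma\mathcal L_{\sigma'}/\bar{\mathcal L}$ with respect to it. Moreover, $\mathbb P(\bar{\mathcal L}<1/n)\le1/n$. Thus, for any set $\mathcal C$ of matrices,
$$\mathbb P(C\in\mathcal C)\le o(1)+n\,\mathbb E_0\big[\mathcal L_\sigma\mathcal L_{\sigma'}\mathbf 1_{\mathcal G}\mathbf 1\{C\in\mathcal C\}\big].\tag{D.1}$$

**Step 2: The Gaussian integral.** Fix $\sigma$ and $\sigma'$ with typical proportions. Multiplying by $\mathcal L_\sigma\mathcal L_{\sigma'}$ gives a factor $e^{\gamma^2\langle X,X'\rangle}$ and changes the law of $Y$ to that of $\gamma(X+X')+Z$.

Let $U=\sum_au_aE_a$ and $U'=\sum_bu'_bE'_b$, with coefficients in $[0,1]$. On $\mathcal G$,
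$$\gamma\langle U,\gamma X'+Z\rangle+\gamma\langle U',\gamma X+Z\rangle\le2K\gamma n^{5/4}=o(n).$$
The exponential Markov inequality therefore gives
$$\log\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}\mathbf 1_{\mathcal G}\mid\sigma,\sigma']\le\gamma^2\Big(\langle X,X'\rangle-\langle U,X'\rangle-\langle U',X\rangle+\tfrac12\|U+U'\|^2\Big)+o(n).\tag{D.2}$$

Choose a doubly stochastic matrix $S=KC+o(1)$. All error terms here and below are uniform in $\sigma,\sigma'$. We have
$$\gamma^2\langle E_a,E_b'\rangle=\frac{\lambda n}2\Big(S_{ab}-\frac1K\Big)^2+o(n).$$
The same formula holds for $\langle E_a,E_b\rangle$ and $\langle E'_a,E'_b\rangle$, with $S$ replaced by the identity.

Put $\omega=1-1/K$. Let $w_a$ and $w'_b$ be the row and column sums of the matrix with entries $(S_{ab}-1/K)^2$. After multiplication by $2\gamma^2/(\lambda n)$, and up to $o(1)$, the terms in (D.2) are as follows:

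- $\langle X,X'\rangle$ becomes $\frac12\sum_aw_a+\frac12\sum_bw'_b$.
- $\langle U,X'\rangle+\langle U',X\rangle$ becomes $\sum_au_aw_a+\sum_bu'_bw'_b$.
- $\|U+U'\|^2$ becomes at most $\sum_au_a^2(\omega+w_a)+\sum_b(u'_b)^2(\omega+w'_b)$. Here we bound each product of two coefficients by the average of their squares.

Choose $u_a=w_a/(\omega+w_a)$, and similarly for $u'_b$. Write the $2K$ numbers $w_a,w_b'$ as $\omega t_i^2$, where $t_i\in[0,1]$. Then (D.2) is at most
$$\frac{\lambda n\omega}4\sum_{i=1}^{2K}\frac{t_i^2}{1+t_i^2}+o(n).\tag{D.3}$$

**Step 3: Entropy.** Among probability vectors at squared Euclidean distance $\omega t^2$ from the uniform vector, entropy is maximized by $(1-t)\frac1K\mathbf 1+te_1$ [10]. This vector has divergence $\omega g_K(t)$ from the uniform vector.

The divergence of $S/K$ from the uniform law on $K^2$ points is the average divergence of the rows of $S$, and also the average divergence of its columns. By the method of types, each value of $C$ with typical margins has $\mathbb E_0$-probability at most
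$$\exp\Big(-\frac{n\omega}{2K}\sum_{i=1}^{2K}g_K(t_i)+o(n)\Big).$$
Combining this with (D.3), its contribution to (D.1) is at most
$$\exp\Big(-\frac{n\omega(\kappa-K\lambda)}{4K}\sum_{i=1}^{2K}\frac{t_i^2}{1+t_i^2}+o(n)\Big).$$
This is exponentially small when some entry of $C$ is bounded away from $K^{-2}$. There are at most $(n+1)^{K^2}$ values of $C$. Hence $m_n(\lambda)\to0$, and $\alpha_K\ge\kappa/8$.

### D.3 Evaluating the bound

We have $g_K(0)=g_K'(0)=0$ and
$$g_K''(t)=\frac{K-1}{1+(K-1)t}+\frac1{1-t}.$$
Thus $g_2(t)\ge t^2$, which gives $\alpha_2=1/4$. The functions $g_K(t)/t^2$ extend continuously to $[0,1]$ and increase pointwise to infinity with $K$. By Dini's theorem the divergence is uniform, so $\alpha_K\to\infty$.

By monotonicity in $K$, it remains to treat $K=14$. Let
$$d(t)=g_{14}(t)-\frac{4t^2}{1+t^2}.$$
Since $d(t)/t^2\to3$ as $t\to0$, it suffices to prove that $d>0$ on $(0,1]$. We have
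$$d''(t)=\frac{14}{(1+13t)(1-t)}-\frac{8(1-3t^2)}{(1+t^2)^3}.$$
This is negative exactly when $8(1-3t^2)(1+13t)(1-t)(1+t^2)^{-3}>14$. The left side is log-concave on $[0,1/\sqrt3)$ and nonpositive afterward. Hence $\{d''<0\}$ is an interval $(t_1,t_2)$. Since $d''(0)=6$, $d''(1/5)<-1$, and $d''(3/7)>1$, we have $0<t_1<t_2<3/7$.

On $(0,t_1]$, the function $d$ is positive by strict convexity. On $[t_2,1]$, it is convex and lies above its tangent at $3/7$, where
$$d(3/7)=\frac{46}{91}\log\frac{46}7+\frac47\log\frac47-\frac{18}{29}=0.0112\ldots,$$
$$d'(3/7)=\log\frac{23}2-\frac{2058}{841}=-0.0047\ldots$$
This tangent is positive throughout $[0,1]$. Finally, $d$ is concave on $[t_1,t_2]$ and positive at both endpoints. Therefore $d>0$ on $(0,1]$, and $\alpha_K>1$ for all $K\ge14$. □
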